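# High-Dimensional Linear Contextual Bandits: The h-Index of the Optimal Arms Determines the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for high-dimensional linear contextual bandits involve a sum over the spectrum of a covariance matrix, such as the spectral tail or the information gain. When the dimension is comparable to the horizon $T$, isotropic noise in the contexts makes these sums of order $T$. We show that one eigenvalue can replace the sum, and that only the optimal arms enter it. Suppose that the covariance matrix of the optimal arms has at most $H$ eigenvalues above $H$. For $K$ arms and any context sequence fixed in advance, we give a polynomial-time algorithm with regret $\tilde O(\min\{\sqrt{KTH},K^{1/4}T^{3/4}\})$. The dimension and the contexts of the other arms are arbitrary. An inefficient algorithm attains the same rate against adaptive contexts. The rate is minimax optimal up to logarithms, and for constant $K$ it is optimal for each prescribed spectrum. Our main tool is a deterministic online reweighting that leaves any stream with few large eigenvalues, while changing few weights in every subsequence that is close to low rank in spectral norm.

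## 1 Introduction

In a linear contextual bandit, a learner sees $K$ vectors in $\mathbb R^d$ in each of $T$ rounds, picks one, and receives a noisy linear reward. The classical regret bounds are $\tilde O(\sqrt{dT})$ for contexts fixed in advance [Auer, 2002; Chu *et al.*, 2011] and $\tilde O(d\sqrt T)$ in general [Abbasi-Yadkori *et al.*, 2011]. Jin [2026] gives refined rates for adaptive contexts. Bounds of this kind say nothing when $d\approx T$.

Several lines of work replace $d$ by a property of the data. Kuzborskij *et al.* [2019] sketch the covariance matrix with Frequent Directions. Chen *et al.* [2020] make the sketch increase in the positive semidefinite order. With sketch size $m$, their algorithm CBSCFD has regret $\tilde O((\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T})\sqrt{mT})$, where $\Delta_T$ is controlled by the sum of the trailing eigenvalues. Later methods address heavy tails with multi-scale or cluster-aware sketches [Wen *et al.*, 2026; Yang *et al.*, 2026]. Without sketching, one can pay an effective dimension or information gain instead [Valko *et al.*, 2013; Foster and Rakhlin, 2020]. For stochastic contexts, there are bounds under conditions on the spectra of all arms [Komiyama and Imaizumi, 2023; Zhao *et al.*, 2025]. With no spectral condition, Abe and Long [1999] place the regret between $K^{1/4}T^{3/4}$ and $K^{1/2}T^{3/4}$.

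The spectral bounds for arbitrary contexts have two weaknesses. First, they add up small eigenvalues. A low-dimensional signal plus isotropic noise in dimension $d\approx T$ has order $T$ eigenvalues of order one, and none of these bounds is then below $T^{3/4}$. Second, they refer to the arms that the algorithm plays, or to all arms on offer. A learner therefore pays for the complexity of arms that it should never have chosen.

We remove both weaknesses together. The quantity that matters is the *h-index* of the covariance matrix of the optimal arms: the least $H$ such that at most $H$ eigenvalues exceed $H$. The difficulty is that the learner does not know which arms are optimal. Principal component analysis of all contexts can be swamped by the other arms. Discarding arms of large leverage does not solve the problem either, because noise inflates the leverage of the optimal arms too. We instead cap the effect of each context on a smooth count of the large eigenvalues. The gradients of this count lack the monotonicity on which the analysis of Chen *et al.* rests. We show that they are dominated by a monotone sequence whose trace is larger only by a polylogarithmic factor.

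Our contributions are the following.

- We introduce Spectral Clipping, which reweights any stream of $N$ vectors online so that its h-index is $O(\lambda)$. In every subsequence of h-index $h$, only $\tilde O(hN/\lambda)$ vectors lose weight (Theorem 1).
- We give a polynomial-time bandit algorithm with regret $\tilde O(\min\{\sqrt{KTH},K^{1/4}T^{3/4}\})$ against all action sequences of h-index at most $H$ (Theorem 2). Without the time constraint, the same rate holds for adaptive contexts (Theorem 3).
- We prove a lower bound that matches for all $K\le T$ and $H\ge1$. For constant $K$, it matches spectrum by spectrum (Theorem 4 and Corollary 1).

These results concern regret. Our algorithms do not retain the $O(md)$ time and space of CBSCFD.

Several ingredients come from earlier work. The h-index is the classical bias–variance balance for estimation over an ellipsoid [Donoho *et al.*, 1990]. Down-weighting points to control a covariance matrix is the basis of offline list-decodable estimation [Charikar *et al.*, 2017; Diakonikolas *et al.*, 2021], and He *et al.* [2022] clip leverage scores in bandits. Our nested subspaces follow the online PCA of Karnin and Liberty [2015]. Price and Xun [2024] replace a Frobenius tail by a spectral one in streaming PCA. The bandit algorithm combines the independent levels of Auer [2002], the inverse-gap exploration of Abe and Long [1999], and the pessimism used in offline learning [Jin *et al.*, 2021].

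## 2 Preliminaries

We fix notation, state the model, and compare the h-index with the quantities in earlier bounds.

### 2.1 Notation and Definition

Let $2\le K\le T$, $[n]=\{1,\dots,n\}$ and $\mathcal A=[K]$. For a failure probability $\delta\in(0,1)$, put
$$N=KT,\qquad L=\lceil\log_2(4N/\delta)\rceil\ge4 .$$
The notation $\tilde O$ hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_C^2=x^\top Cx$. The eigenvalues of a positive semidefinite (PSD) matrix $C$ are $\mu_1(C)\ge\mu_2(C)\ge\cdots$, padded with zeros. Scalar functions act on symmetric matrices through their eigenvalues. Following Chen *et al.* [2020], a sequence of PSD matrices is *monotone* if $C_1\preceq C_2\preceq\cdots$.

**Definition 1.** *The h-index of a PSD matrix $C$ is $h(C)=\max_{m\ge1}\min\{m,\mu_m(C)\}$.*

Thus $h(C)\le H$ exactly when at most $H$ eigenvalues exceed $H$. Also, $C\preceq C'$ implies $h(C)\le h(C')$.

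For $n\le N$, the *dyadic intervals* of $[n]$ are the sets $\{k2^r+1,\dots,(k+1)2^r\}\subseteq[n]$. They have at most $L$ different lengths, and those of equal length are disjoint. Every prefix of $[n]$ is a disjoint union of at most $L$ of them. Their mirror images decompose suffixes in the same way.

### 2.2 Problem Setting

In round $t$ the learner sees contexts $x_{t,a}\in\mathbb R^d$ for $a\in\mathcal A$, with $\|x_{t,a}\|\le1$. It plays $a_t$ and observes $y_t\in[-1,1]$ with conditional mean $f_{t,a_t}$. Here $f_{t,a}=x_{t,a}^\top\theta_*$ and $\|\theta_*\|\le1$.

An instance is *oblivious* if the contexts and reward distributions are fixed in advance and rewards are drawn independently. The contexts are still revealed one round at a time. An instance is *adaptive* if contexts and reward distributions may depend on the past.

A *comparator* is any sequence $c=(c_1,\dots,c_T)\in\mathcal A^T$. Define
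$$R_T(c)=\sum_{t=1}^T(f_{t,c_t}-f_{t,a_t}),\qquad h(c)=h\Big(\sum_{t=1}^Tx_{t,c_t}x_{t,c_t}^\top\Big).$$
The usual regret is $R_T(c^*)$, where $c^*$ is a sequence of optimal arms.

Our algorithms are unchanged if $\mathbb R^d$ is replaced by the span of the contexts. In their analysis we therefore assume $d\le N$.

### 2.3 Frequent Directions and Spectral Sums

For a covariance matrix $C$, let $\Lambda_m=\sum_{i>m}\mu_i(C)$ be its spectral tail and $\Gamma(\rho)=\log_2\det(I+C/\rho)$ its information gain. Definition 1 gives, for all $m\ge0$ and $\rho>0$,
$$h(C)\le\max\{m,\mu_{m+1}(C)\},\qquad h(C)\le m+\sqrt{\Lambda_m},\qquad h(C)\le\max\{\rho,\Gamma(\rho)\}.\tag{1}$$

Frequent Directions, as used by Chen *et al.*, returns a matrix $Z$ with at most $2m$ rows such that $Z^\top Z\preceq C\preceq Z^\top Z+\Delta_TI$ [Ghashami *et al.*, 2016]. Hence $h(C)\le\max\{2m,\Delta_T\}$. Its shrinking steps remove trace at most $2m\Delta_T$, so $2m\Delta_T\ge\Lambda_{2m}$.

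None of these bounds on $h(C)$ can be reversed. The $T\times T$ identity has h-index one, although its trace and $\Gamma(1)$ both equal $T$.

## 3 Main Results

We first develop the reweighting method, which does not use rewards. We then build the bandit algorithm on it and state the regret bounds.

### 3.1 Spectral Clipping

Fix a threshold $\lambda\ge K$ and define
$$F(u)=\ln\big(1+e^{L(2u-1)}\big),\qquad \phi(s)=F\Big(\frac{s}{s+\lambda}\Big)^2,\qquad \Phi(\Sigma)=\operatorname{tr}\phi(\Sigma).$$
Up to logarithmic factors, $\Phi$ is a smooth count of the eigenvalues above $\lambda$. On $[0,1]$ the function $F$ is positive, increasing and convex, with $F\le2L$ and $F'\le2L\min\{1,F\}$. Since $\phi'(s)=2FF'\lambda/(s+\lambda)^2$, we obtain
$$0\le\phi'(s)\le\frac{8L^2}{s+\lambda},\qquad \phi'(s)\le\frac{4L}{\lambda}\,\phi(s)\qquad(s\ge0).\tag{2}$$
The first bound will control the low-rank part of a subsequence, and the second will control its noise.

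**Algorithm 1 (Spectral Clipping).** The input is $\lambda\ge K$ and, in each round $t$, the contexts of a possibly empty batch $\mathcal S_t\subseteq\mathcal A$. Set $\alpha=4L^2\lambda$, $\Sigma=0$, $P_0=0$ and $\widehat V_0=\alpha I$. In round $t$:

1. For each $a\in\mathcal S_t$ in turn, with $x=x_{t,a}$ and $D(w)=\Phi(\Sigma+wxx^\top)-\Phi(\Sigma)$:
   - If $D(1)\le\lambda/N$, set $w_{t,a}=1$. Otherwise choose $w_{t,a}\in(0,1)$ with $\lambda/(2N)\le D(w_{t,a})\le\lambda/N$, and call the pair $(t,a)$ *clipped*.
   - Set $\Sigma\leftarrow\Sigma+w_{t,a}xx^\top$ and $z_{t,a}=P_{t-1}x$.
2. Set $\widehat V_t=\widehat V_{t-1}+\sum_{a\in\mathcal S_t}w_{t,a}z_{t,a}z_{t,a}^\top$ and $P_t=P_{t-1}$.
3. While $(I-P_t)\Sigma(I-P_t)$ has a unit eigenvector $v$ with eigenvalue above $2\lambda$, set $P_t\leftarrow P_t+vv^\top$.

Let $\Sigma_t$ be the value of $\Sigma$ after round $t$. For a set $\mathcal I$ of input pairs, put
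$$\chi(\mathcal I)=\min\Big\{h\Big(\sum_{(t,a)\in\mathcal I}x_{t,a}x_{t,a}^\top\Big),\ \frac{|\mathcal I|}{\lambda}\Big\}.$$

**Theorem 1.** *On every input, $\Sigma_T$ has at most $5\lambda$ eigenvalues above $\lambda$. Moreover, every set $\mathcal I$ of input pairs contains at most $224L^3\chi(\mathcal I)N/\lambda$ clipped pairs.*

The set $\mathcal I$ may be chosen after the run. The proof uses two lemmas, which are proved in Appendix A. Applying an increasing function to a monotone matrix sequence can destroy monotonicity, and the first lemma repairs this.

**Lemma 1.** *Let $0\preceq A_1\preceq\dots\preceq A_n\preceq I$ with $n\le N$. Let $F$ be nonnegative, nondecreasing and convex on $[0,1]$. Then there is a monotone sequence $M_1,\dots,M_n$ with $F(A_i)^2\preceq M_i$ for all $i$ and $\operatorname{tr}M_n\le L^2\operatorname{tr}F(A_n)^2$.*

The second is an elliptical potential lemma that charges the tail only through its largest eigenvalue.

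**Lemma 2.** *Let $v_1,\dots,v_n$ have norm at most one, with $n\le N$. Put $C_i=\sum_{k\le i}v_kv_k^\top$ and $\chi=\min\{h(C_n),n/\lambda\}$, and assume $\chi\le\lambda$. If PSD matrices $Y_i$ satisfy $Y_i\preceq\kappa(C_i+\lambda I)^{-1}$ and $Y_i\preceq M$ for all $i$, then*
$$\sum_{i=1}^nv_i^\top Y_iv_i\le(6\kappa L+2\operatorname{tr}M)\,\chi .$$

*Proof of Theorem 1.* We have $\Phi(0)\le Ne^{-2L}\le1$, and each pair adds at most $\lambda/N$. Thus $\Phi(\Sigma_T)\le2\lambda$. Each eigenvalue above $\lambda$ contributes at least $\ln^22>2/5$, which gives the first claim.

The second claim is trivial if $\chi(\mathcal I)>\lambda$, so assume otherwise. Number the input pairs $1,\dots,n$ in processing order, and let $\Sigma^{(i)}$ be the value of $\Sigma$ after pair $i$. By the mean value theorem,
$$\Phi(\Sigma^{(i)})-\Phi(\Sigma^{(i-1)})=w_i\,x_i^\top Y_ix_i,\qquad Y_i=\phi'(\widetilde\Sigma_i),$$
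for some $\widetilde\Sigma_i$ on the segment from $\Sigma^{(i-1)}$ to $\Sigma^{(i)}$. Since $\Sigma^{(i)}+\lambda I\preceq2(\widetilde\Sigma_i+\lambda I)$, the first bound in (2) gives
$$Y_i\preceq16L^2(\Sigma^{(i)}+\lambda I)^{-1}.$$

The sequence $\widetilde\Sigma_i$ is monotone, and hence so is $A_i=I-\lambda(\widetilde\Sigma_i+\lambda I)^{-1}$. Also $F(A_i)^2=\phi(\widetilde\Sigma_i)$. Lemma 1 and the second bound in (2) give $Y_i\preceq M:=4LM_n/\lambda$, where
$$\operatorname{tr}M\le4L^3\Phi(\Sigma_T)/\lambda\le8L^3 .$$
Apply Lemma 2 to the vectors $\sqrt{w_i}\,x_i$ with $i\in\mathcal I$, whose partial covariance matrices are at most $\Sigma^{(i)}$. The pairs of $\mathcal I$ raise $\Phi$ by at most $112L^3\chi(\mathcal I)$ in total. Each clipped pair raises it by at least $\lambda/(2N)$. □

The weighted stream now has an accurate online low-rank approximation. Write $r_{t,a}=x_{t,a}-z_{t,a}$.

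**Property 1.** *We have $\operatorname{rank}P_T\le5L\lambda$ and $\sum_t\sum_{a\in\mathcal S_t}w_{t,a}r_{t,a}r_{t,a}^\top\preceq3L^2\lambda I$.*

*Proof.* The rank bound uses a determinant argument from the analysis of greedy bases [DeVore *et al.*, 2013]. Let $X$ have rows $\sqrt{w_{t,a}}\,x_{t,a}^\top$, and let $X_t$ be $X$ with the rows after round $t$ set to zero. Suppose Step 3 adds the orthonormal vectors $v_1,\dots,v_k$, with $v_i$ added in round $t_i$. Put $u_i=X_{t_i}v_i/\|X_{t_i}v_i\|$. Then
$$u_i^\top Xv_l=\frac{v_i^\top\Sigma_{t_i}v_l}{\|X_{t_i}v_i\|}.$$
By the choice of $v_i$, this is zero for $l>i$ and exceeds $\sqrt{2\lambda}$ for $l=i$. The $u_i$ and $v_l$ are unit vectors, so the inequalities of Horn and Hadamard give
$$(2\lambda)^k\le\det\big[(u_i^\top Xv_l)_{i,l}\big]^2\le\prod_{i\le k}\mu_i(\Sigma_T)\le\lambda^kN^{5\lambda}.$$
The last step uses Theorem 1. Hence $k\le5L\lambda$.

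For the second claim, let $\Pi_s=P_s-P_{s-1}$ for $s<T$ and $\Pi_T=I-P_{T-1}$. These projections are mutually orthogonal, and $I-P_{t-1}=\sum_{s\ge t}\Pi_s$. Fix a unit vector $v$. For a mirrored dyadic interval $G\subseteq[T]$ with least element $g$, put $v_G=\sum_{s\in G}\Pi_sv$. This vector lies in the range of $I-P_{g-1}$, so Step 3 gives
$$\|v_G\|_{\Sigma_g}^2\le(2\lambda+K)\|v_G\|^2\le3\lambda\|v_G\|^2.$$
Each vector $(I-P_{t-1})v$ is a sum of at most $L$ vectors $v_G$, all with $\min G\ge t$. By Cauchy–Schwarz,
$$\sum_{t,a}w_{t,a}(r_{t,a}^\top v)^2\le L\sum_G\|v_G\|^2_{\Sigma_{\min G}}\le3L\lambda\sum_G\|v_G\|^2\le3L^2\lambda .\qquad\square$$

After projection, a subsequence of small h-index also has small total leverage.

**Property 2.** *Let $\mathcal I$ be a set of unclipped pairs with $\chi(\mathcal I)\le\lambda$. Put $V_t^{\mathcal I}=\alpha I+\sum_{(s,a)\in\mathcal I,\,s\le t}z_{s,a}z_{s,a}^\top$. Then $V_t^{\mathcal I}\preceq\widehat V_t$ and*
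$$\sum_{(t,a)\in\mathcal I}z_{t,a}^\top(V_{t-1}^{\mathcal I})^{-1}z_{t,a}\le13L\,\chi(\mathcal I).$$

*Proof.* The first claim is immediate. Each summand equals $x_{t,a}^\top Y_tx_{t,a}$, where $Y_t=P_{t-1}(V_{t-1}^{\mathcal I})^{-1}P_{t-1}$. Since $V_{t-1}^{\mathcal I}$ commutes with $P_{t-1}$, we have $Y_t\preceq(V_{t-1}^{\mathcal I})^{-1}$ and $Y_t\preceq P_T/\alpha$.

Let $C$ be the covariance matrix of the contexts in $\mathcal I$ through round $t$. Round $t$ contributes at most $\lambda I$ to $C$. For the earlier rounds, use $xx^\top\preceq2zz^\top+2rr^\top$ and Property 1. This gives
$$C+\lambda I\preceq2(V_{t-1}^{\mathcal I}-\alpha I)+(6L^2+2)\lambda I\preceq2V_{t-1}^{\mathcal I}.$$
Lemma 2 therefore applies with $\kappa=2$ and $M=P_T/\alpha$, whose trace is at most $5/(4L)$. □

**Remark 1.** *Ordinary leverage clipping corresponds to the potential $\ln\det(I+\Sigma/\lambda)$. Its derivative is largest at the smallest eigenvalues, so it charges a subsequence for the trace of its noise. The second inequality in (2) avoids that charge.*

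### 3.2 Contextual Bandits via Spectral Clipping

The algorithm has one parameter, an exploration budget $B\ge\sqrt{KT}$. Let $J$ be the least nonnegative integer with $2^{-J}\le B/T$, so that $J<L$. For $0\le j\le J$ put
$$\epsilon_j=2^{-j},\qquad\lambda_j=B\epsilon_j,\qquad\pi_j=\min\Big\{1,\frac{B}{T\epsilon_j}\Big\}.$$
Then $\pi_J=1$, and $\lambda_j>B^2/T\ge K$ for $j<J$.

Level $j$ estimates rewards to accuracy about $\epsilon_j$. It drops the arms that it cannot estimate. An incumbent arm, together with a pessimistic estimate $\beta$ of its reward, keeps what the coarser levels have found.

**Algorithm 2 (CBSC).** For each $j<J$, start a copy of Algorithm 1 with threshold $\lambda_j$ and set $b_j=0\in\mathbb R^d$. In round $t$, set $\mathcal S_{t,0}=\mathcal A$ and $\beta=-1$, and make arm 1 the incumbent. For $j=0,1,\dots,J$:

1. If $j<J$, pass the batch $\mathcal S_{t,j}$ to copy $j$. Using the output of that copy, set
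$$\mathcal Q_{t,j}=\Big\{a\in\mathcal S_{t,j}:\ w_{t,a}=1,\ \ z_{t,a}^\top\widehat V_{t-1}^{-1}z_{t,a}\le\frac{\lambda_j}{4LN}\Big\}.$$
Give each $a\in\mathcal Q_{t,j}$ the score $s_{j,a}=z_{t,a}^\top\widehat V_{t-1}^{-1}b_j-2\epsilon_j$.
2. With probability $\pi_j$, end the round as follows, passing empty batches to all later copies.
   - If $\mathcal S_{t,j}$ is empty, play the incumbent and discard the reward.
   - Otherwise play a uniformly random $a_t\in\mathcal S_{t,j}$. If $j<J$, add $(|\mathcal S_{t,j}|/\pi_j)\,y_t\,w_{t,a_t}z_{t,a_t}$ to $b_j$.
3. If some score $s_{j,a}$ exceeds $\beta$, make an arm of largest score the incumbent and set $\beta$ to its score.
4. Set $\mathcal S_{t,j+1}=\{a\in\mathcal Q_{t,j}:s_{j,a}\ge\beta-4\epsilon_j\}$.

A level processes every batch that reaches it, although it receives rewards only occasionally. The unlabelled contexts are what allow it to separate weak directions from noise.

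By (2), the function $D$ in Algorithm 1 is nondecreasing and $8L^2$-Lipschitz, so bisection finds each weight in $O(L)$ steps. The amortized cost of a round is dominated by $O(KL^2)$ eigendecompositions of order $\min\{d,KT\}$. Only inner products between contexts are needed, so the method also applies to kernels.

### 3.3 Regret Analysis

**Theorem 2.** *On every oblivious instance, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T(c)\le10L^3B+1920L^4\,\frac{KT}{B}\,\min\Big\{h(c),\frac{T^2}{B^2}\Big\}$$
*for all comparators $c$ simultaneously.*

Given $H\ge1$, put
$$\bar H=\min\{H,\sqrt{T/K}\},\qquad B=\sqrt{KT\bar H}.\tag{3}$$
If $h(c)\le H$, the minimum in Theorem 2 is at most $\bar H$. Therefore
$$R_T(c)=O\big(L^4\min\{\sqrt{KTH},\,K^{1/4}T^{3/4}\}\big).\tag{4}$$
Without knowledge of $H$, the choice $B=\sqrt{KT}$ gives $\tilde O((1+h(c))\sqrt{KT})$.

*Proof sketch.* Level $j$ incurs three costs. Exploration costs about $T\pi_j\epsilon_j\le B$. By Property 1, the total squared bias of its estimates is $\tilde O(\lambda_j)$, so errors beyond $O(\epsilon_j)$ cost $\tilde O(\lambda_j/\epsilon_j)=\tilde O(B)$. By Theorem 1 and Property 2, the level fails to estimate the comparator's arm in $\tilde O(h(c)N/\lambda_j)$ rounds. Each such round costs $O(\epsilon_j)$, because the preceding level did estimate that arm. The total is $\tilde O(h(c)N/B)$. Appendix B gives the full proof.

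Obliviousness is used only to control the noise in individual estimates. Algorithm 1 is deterministic and needs no such assumption, which leads to the following extension, proved in Appendix C.

**Theorem 3.** *For every $H\ge1$ there is an algorithm such that, on every adaptive instance, with probability at least $1-\delta$, the bound (4) holds for all comparators with $h(c)\le H$.*

This algorithm aggregates $\exp(\tilde O(\bar H))$ experts. The next theorem, proved in Appendix D, shows that the rate cannot be improved.

**Theorem 4.** *Let $m\in[T]$, $d\ge Km$ and $0<\nu\le\min\{Km,T/m\}$. Every algorithm has expected regret at least $\sqrt{\nu T}/25$ on some oblivious instance whose optimal arms have a covariance matrix of rank $m$ and norm at most $\nu$.*

**Corollary 1.** *Let $d\ge K\lceil\sqrt T\rceil$. The following hold for both oblivious and adaptive instances.*

*(i) For $H\ge1$, the minimax expected regret subject to $h(c^*)\le H$ is $\tilde\Theta(\min\{\sqrt{KTH},K^{1/4}T^{3/4}\})$.*

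*(ii) Let $\bar\mu_1\ge\bar\mu_2\ge\dots\ge0$ have sum at most $T$, and suppose $H=\max_m\min\{m,\bar\mu_m\}\ge1$. Consider the instances in which, for every $i$, the $i$-th eigenvalue of the covariance matrix of the optimal arms is at most $\bar\mu_i$. Their minimax expected regret lies between $\sqrt{TH}/25$ and $\tilde O(\sqrt{KTH})$.*

*Proof.* For the upper bounds, use Theorem 3 with $\delta=1/T$. For the lower bound in (i), apply Theorem 4 with $m=\lfloor\bar H\rfloor$ and $\nu=Km$. In (ii) we have $\bar\mu_m\le T/m$, so the maximum is attained at some $m\le\lceil\sqrt T\rceil$. Apply Theorem 4 with this $m$ and $\nu=H$. □

### 3.4 Discussion

Table 1 compares the guarantees. The earlier spectral bounds refer to the played arms, whose covariance matrix depends on the algorithm. The last column therefore evaluates every bound on one common spectrum, with a constant number of large eigenvalues and $\Theta(T)$ eigenvalues of order one. It takes $K$ constant and $d=T$, tunes all parameters, and caps the bounds at $T$.

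| Algorithm | Spectrum used | Regret bound, up to logarithms | Flat tail |
|---|---|---|---|
| SupLinUCB [Chu *et al.*, 2011] | none | $\sqrt{dT}$ | $T$ |
| SupKernelUCB [Valko *et al.*, 2013] | played arms | $\sqrt{\Gamma(1)T}$ | $T$ |
| CBSCFD [Chen *et al.*, 2020] | played arms | $(\sqrt{m+d\log(1+\Delta_T)}+\sqrt{\Delta_T})\sqrt{mT}$ | $T$ |
| SquareCB with online ridge regression [Foster and Rakhlin, 2020] | played arms | $\sqrt{KT(\rho+\Gamma(\rho))}$ | $T^{3/4}$ |
| CBSC | optimal arms | $\min\{\sqrt{KTH},K^{1/4}T^{3/4}\}$ | $\sqrt T$ |

*Table 1: Regret guarantees in high dimension.*

By (1), our bound implies bounds in terms of the spectral tail and the information gain of the optimal arms. With no condition on the spectrum, it matches the lower bound of Abe and Long [1999] in both $K$ and $T$, up to logarithms.

The first three rows depend at most logarithmically on $K$, so they can be preferable when there are many arms. Corollary 1(i) shows that the factor $\sqrt K$ is unavoidable for a bound in terms of $H$.

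## 4 An Example

We report no experiments, and the constants above are not tuned for practice. Instead we analyse a model suggested by the two experiments of Chen *et al.* [2020]. Their synthetic contexts are a common mean plus isotropic noise, with $d$ comparable to $T$. Their classification task offers one example of each class per round and rewards a single target class.

**Corollary 2.** *Suppose that in each round one arm $c_t$, whose position is unknown, has context $u_t+\zeta_t$. The $u_t$ lie in an unknown subspace $U$ of dimension $m\ge1$ and have norm at most $1/2$. The $\zeta_t$ are independent and uniform on the sphere of radius $1/2$. The other contexts are arbitrary vectors in the unit ball, chosen before play with knowledge of all $u_t$ and $\zeta_t$. Then, with a suitable $B$ and with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$R_T(c)=\tilde O\big(\sqrt{KT(m+T/d)}\big).$$

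*Proof.* Restricting to $U^\perp$ shows that the $(m+1)$-th eigenvalue of the comparator's covariance matrix is at most $\|\sum_t\zeta_t\zeta_t^\top\|$. By the matrix Chernoff bound [Tropp, 2012], this is at most $T/d+\ln(d/\delta)$ with probability at least $1-\delta$. Condition on the contexts, and apply (1) and (4) with $H=m+T/d+\ln(d/\delta)$. □

For $d=T$ and constant $K$ and $m$, the regret is $\tilde O(\sqrt T)$. Here $\sum_t\zeta_t\zeta_t^\top$ has trace $T/4$ and norm $\tilde O(1)$, so it has $\tilde\Omega(T)$ eigenvalues of size at least $1/8$. By interlacing, so does the comparator's covariance matrix. Up to logarithms, the last column of Table 1 therefore applies even if the earlier bounds are evaluated on the target arms alone.

The h-index of all contexts would not suffice either. The other arms can raise it to order $\sqrt T$ by cycling through about $\sqrt T$ orthonormal vectors. Both improvements are needed to reach $\sqrt T$ in this example.

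## 5 Conclusions

For a constant number of arms, the h-index of the optimal arms determines the minimax regret of high-dimensional linear contextual bandits up to logarithms. Neither the mass of the spectral tail nor the geometry of the other arms has to be paid for.

Three questions remain open. For an individual spectrum and large $K$, Corollary 1(ii) leaves a factor $\sqrt K$. For adaptive contexts, we do not have a polynomial-time algorithm. Finally, we do not know how much memory the optimal regret requires.

## A Proof of Lemmas

*Proof of Lemma 1.* We combine a trace inequality in the style of Powers and Størmer [1970] with the Rademacher–Menshov dyadic argument. See Defant and Junge [2004] for noncommutative forms of the latter.

Write $F_i=F(A_i)$ and $F_0=0$. Let $1\le i<k$, and let $(v_l)$ be an orthonormal eigenbasis of $A_i$ with eigenvalues $a_l$. Jensen's inequality and monotonicity give $v_l^\top F_kv_l\ge F(v_l^\top A_kv_l)\ge F(a_l)$. Multiplying by $F(a_l)\ge0$ and summing yields $\operatorname{tr}F_iF_k\ge\operatorname{tr}F_i^2$. Hence
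$$\|F_k-F_i\|_F^2\le\operatorname{tr}F_k^2-\operatorname{tr}F_i^2,\tag{5}$$
and this also holds for $i=0$.

For a dyadic interval $G=\{i+1,\dots,k\}$, put $E_G=F_k-F_i$. Define the monotone sequence
$$M_i=L\sum_{\text{dyadic }G\subseteq[i]}E_G^2 .$$
The matrix $F_i$ is a sum of at most $L$ of the symmetric matrices $E_G$ with $G\subseteq[i]$. By Cauchy–Schwarz, $\|F_iv\|^2\le v^\top M_iv$ for all $v$. By (5), the sum of $\operatorname{tr}E_G^2$ over the intervals of one length is at most $\operatorname{tr}F_n^2$. There are at most $L$ lengths. □

*Proof of Lemma 2.* The sum is at most $\kappa n/\lambda$, which settles the case $\chi=n/\lambda$. Otherwise $\chi=h(C_n)\le\lambda$.

Let $U$ be the span of the eigenvectors of $C_n$ with eigenvalue above $\chi$, so that $\dim U\le\chi$. Write $v_i=u_i+q_i$ with $u_i\in U$ and $q_i\perp U$. Then $\sum_iq_iq_i^\top\preceq\chi I$, and
$$\sum_iq_i^\top Y_iq_i\le\operatorname{tr}\Big(M\sum_iq_iq_i^\top\Big)\le\chi\operatorname{tr}M .$$

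Put $W_i=\lambda I+\sum_{k\le i}u_ku_k^\top$. Since $u_ku_k^\top\preceq2v_kv_k^\top+2q_kq_k^\top$ and $\chi\le\lambda$, we have $W_i\preceq3(C_i+\lambda I)$. Moreover,
$$u_i^\top W_i^{-1}u_i=1-\frac{\det W_{i-1}}{\det W_i}\le\ln\frac{\det W_i}{\det W_{i-1}} .$$
Therefore
$$\sum_iu_i^\top Y_iu_i\le3\kappa\ln\det(W_n/\lambda)\le3\kappa\,\chi\ln(1+N)\le3\kappa L\chi .$$
The claim follows from $v_i^\top Y_iv_i\le2u_i^\top Y_iu_i+2q_i^\top Y_iq_i$. □

## B Proof of Theorem 2

Give each level its own independent coins, uniform draws and table of rewards. Only one reward is observed per round, so this does not change the law of the process. Set $\mathcal S_{t,j}=\emptyset$ when round $t$ does not reach level $j$. By induction on $j$, the whole sequence $(\mathcal S_{t,j})_{t\le T}$ is a function of the randomness of the levels below $j$.

In Steps 1–3, fix $j<J$, condition on that randomness, and drop the index $j$. The weights, the vectors $z_{t,a}$, the matrices $\widehat V_t$ and the sets $\mathcal Q_t$ are then deterministic.

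**Step 1: bias.** Let
$$G_t(u)=\alpha\|u\|^2+\sum_{s\le t}\sum_{a\in\mathcal S_s}w_{s,a}(z_{s,a}^\top u-f_{s,a})^2 .$$
Its minimizer is $\bar\theta_t=\widehat V_t^{-1}\sum_{s\le t}\sum_aw_{s,a}f_{s,a}z_{s,a}$. Put $e_{t,a}=z_{t,a}^\top\bar\theta_{t-1}-f_{t,a}$.

We have $G_{t-1}(u)=\min G_{t-1}+\|u-\bar\theta_{t-1}\|^2_{\widehat V_{t-1}}$ and $\widehat V_{t-1}\succeq KI\succeq\sum_aw_{t,a}z_{t,a}z_{t,a}^\top$. Thus, for every $u$,
$$G_t(u)-\min G_{t-1}\ge\sum_aw_{t,a}\Big[\big(z_{t,a}^\top(u-\bar\theta_{t-1})\big)^2+(z_{t,a}^\top u-f_{t,a})^2\Big]\ge\frac12\sum_aw_{t,a}e_{t,a}^2 .$$
Minimize over $u$, sum over $t$, and apply Property 1:
$$\sum_{t,a}w_{t,a}e_{t,a}^2\le2G_T(\theta_*)\le2(\alpha+3L^2\lambda)=14L^2\lambda .\tag{6}$$

**Step 2: noise.** Let $\hat y_{s,a}=|\mathcal S_s|y_s/\pi$ if this level samples arm $a$ from $\mathcal S_s$ in round $s$, and $\hat y_{s,a}=0$ otherwise. These variables are independent across rounds, and at most one is nonzero in each round. For $a\in\mathcal S_s$,
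$$\mathbb E\hat y_{s,a}=f_{s,a},\qquad|\hat y_{s,a}|\le K/\pi,\qquad\mathbb E\hat y_{s,a}^2\le K/\pi=N\epsilon/B .$$

Fix $t$ and $a\in\mathcal Q_t$. For $s<t$, put
$$\gamma_{s,a'}=w_{s,a'}\,z_{t,a}^\top\widehat V_{t-1}^{-1}z_{s,a'},\qquad\xi_s=\sum_{a'\in\mathcal S_s}\gamma_{s,a'}\hat y_{s,a'} .$$
The estimate $z_{t,a}^\top\widehat V_{t-1}^{-1}b$ equals $\sum_{s<t}\xi_s$ and has mean $z_{t,a}^\top\bar\theta_{t-1}$. By the definition of $\mathcal Q_t$,
$$\sum_{s,a'}\gamma_{s,a'}^2\le\frac{\lambda}{4LN},\qquad|\gamma_{s,a'}|\le\sqrt{\frac{\lambda}{4LN\alpha}}\le\frac1{4L\sqrt N}.$$
Since $\lambda=B\epsilon$ and $B\ge\sqrt N$, it follows that $\sum_s\mathbb E\xi_s^2\le\epsilon^2/(4L)$ and $|\xi_s-\mathbb E\xi_s|\le\epsilon/(2L)$.

By Bernstein's inequality, the estimate differs from its mean by more than $\epsilon$ with probability at most $2e^{-6L/5}$. A union bound over pairs and levels gives total failure probability at most $2NLe^{-6L/5}\le2N2^{-L}\le\delta/2$. Assume from now on that no such deviation occurs.

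**Step 3: arms without an estimate.** Fix a comparator $c$ and put $\chi_c=\min\{h(c),T^2/B^2\}$. Since $\lambda>B^2/T$, every set $\mathcal I$ of its pairs has $\chi(\mathcal I)\le\chi_c$. We claim that
$$\big|\{t:c_t\in\mathcal S_t\setminus\mathcal Q_t\}\big|\le240L^3\chi_cN/\lambda .\tag{7}$$
This is trivial if $\chi_c>\lambda$. Otherwise, Theorem 1 bounds the clipped pairs by $224L^3\chi_cN/\lambda$. By Property 2, at most $52L^2\chi_cN/\lambda$ unclipped pairs exceed the leverage threshold. Since $L\ge4$, (7) follows.

**Step 4: one round.** Restore the level index and define
$$E_t=\sum_{j<J}\sum_{a\in\mathcal Q_{t,j}}\frac{(e^{(j)}_{t,a})^2}{4\epsilon_j}.$$
Arms in $\mathcal Q_{t,j}$ have weight one, so (6) gives $\sum_tE_t\le\frac72L^3B$. Using Step 2 and $|e|\le\epsilon_j+e^2/(4\epsilon_j)$, every score computed in round $t$ satisfies
$$f_{t,a}-4\epsilon_j-E_t\le s_{j,a}\le f_{t,a}+E_t .\tag{8}$$

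Suppose round $t$ ends at level $k=k_t$, with final benchmark $\beta\ge-1$. The played arm satisfies
$$f_{t,a_t}\ge\beta-8\epsilon_k-E_t .\tag{9}$$
If $\beta=-1$, this is immediate. Otherwise $k\ge1$, and the played arm either is the incumbent, which has a score equal to $\beta$, or has a score at least $\beta-4\epsilon_{k-1}$. In both cases (8) gives (9).

Let $j\le k$ be the last level with $c_t\in\mathcal S_{t,j}$. Then
$$f_{t,c_t}\le\beta+8\epsilon_j+E_t .\tag{10}$$
This is immediate for $j=0$. For $j\ge1$, it follows from $s_{j-1,c_t}\le\beta$ and (8).

If $j<k$ and $c_t\in\mathcal Q_{t,j}$, the arm was removed because of its score, so $s_{j,c_t}<\beta-4\epsilon_j$. Then (8) improves (10) to $f_{t,c_t}\le\beta+E_t$. In the remaining cases, either $j=k$ or $c_t\notin\mathcal Q_{t,j}$. Altogether,
$$f_{t,c_t}-f_{t,a_t}\le16\epsilon_{k_t}+2E_t+8\sum_{j<J}\epsilon_j\,\mathbf 1\{c_t\in\mathcal S_{t,j}\setminus\mathcal Q_{t,j}\}.\tag{11}$$

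**Step 5: summation.** The variables $\epsilon_{k_t}\in[0,1]$ are independent, and each has mean at most $\sum_{j\le J}\pi_j\epsilon_j\le LB/T$. By a Chernoff bound, with probability at least $1-\delta/2$ their sum is at most $2LB+\ln(2/\delta)\le3LB$. Summing (11) and using (7) with $\lambda_j=B\epsilon_j$ gives
$$R_T(c)\le48LB+7L^3B+1920L^4\chi_cN/B .$$
Finally, $48L\le3L^3$. Neither of the two good events depends on $c$. □

## C Proof of Theorem 3

We show that a reward-free online rule can compete with $c$ if it is given $\tilde O(\bar H)$ hints. We then aggregate over all sets of hints, as in the expert construction of Ben-David *et al.* [2009].

Take $\bar H$ and $B$ from (3), and $J,\epsilon_j,\lambda_j$ from Section 3.2. For each $j<J$, run Algorithm 1 with threshold $\lambda_j$ on *all* arms. These runs depend only on the contexts.

**The experts.** A *hint* is a tuple $(j,t,a,\omega,v)$, where $\omega\in[N]$ is a weight and the label $v\in[-1,1]$ is a multiple of $1/N$. There are at most $2^{4L}$ hints. A set with at most one hint for each $(j,t,a)$ defines the following expert.

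At level $j$, the expert visits the pairs $(t,a)$ in order. Summing over the earlier hinted pairs of that level, it forms
$$G(u)=\alpha\|u\|^2+\sum\omega(z^\top u-v)^2,\qquad V=\alpha I+\sum\omega zz^\top,\qquad\hat u=\arg\min G .$$
The current pair is *covered* if $w_{t,a}=1$ and $z_{t,a}^\top V^{-1}z_{t,a}\le\lambda_j/N$. The estimate of a covered pair is its label if it is hinted, and $z_{t,a}^\top\hat u$ otherwise. Its score is the estimate minus $2\epsilon_j$. In round $t$, the expert recommends an arm with the largest score over all levels, or arm 1 if no pair is covered.

Fix any context sequence, parameter $\theta_*$, and comparator $c$ with $h(c)\le H$. We construct $O(L^3\bar H)$ hints whose expert has regret $O(L^4B)$ against $c$. Every label will be $z_{t,a}^\top\theta_*$, rounded with error at most $1/(2N)\le\epsilon_j/2$. Consider one level and drop its index.

**Hints that cover the comparator.** We use leverage sampling, as in Cohen *et al.* [2016]. Let $\mathcal I$ be the set of unclipped pairs $(t,c_t)$, and write $z_t=z_{t,c_t}$. We have $\chi(\mathcal I)\le\bar H\le\lambda$. By Property 2, the numbers $\ell_t=z_t^\top(V^{\mathcal I}_{t-1})^{-1}z_t$ sum over $\mathcal I$ to at most $13L\bar H$.

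Let $\omega_t$ be the largest integer in $[N]$ with $\omega_t\ell_t\le1/(16L)$, or $1$ if there is none. Then $1/\omega_t\le32L\ell_t+1/N$. Keep each pair of $\mathcal I$ independently with probability $1/\omega_t$, and put
$$\widetilde V_t=\alpha I+\sum_{s\le t,\ s\text{ kept}}\omega_sz_sz_s^\top .$$

We apply the following matrix Chernoff bound [Tropp, 2012]. If independent PSD matrices of order $d$ have norm at most $R$ and their sum has mean $I$, then the sum has an eigenvalue at most $1/2$ with probability at most $de^{-1/(8R)}$.

After conjugation by $(V_t^{\mathcal I})^{-1/2}$, the matrix $\widetilde V_t$ has mean $I$, and each summand with $\omega_s>1$ has norm at most $1/(16L)$. The other summands are deterministic and can be split into pieces of that norm. Hence $\widetilde V_t\succeq V_t^{\mathcal I}/2$ for all $t$, except with probability $N^2e^{-2L}<1/2$. By Markov's inequality, some outcome has this property and keeps only $O(L^2\bar H)$ pairs. Hint those pairs with weights $\omega_t$.

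Adding hints or increasing weights only increases $V$. Thus an unclipped comparator pair is uncovered only if $2\ell_t>\lambda/N$. Together with Theorem 1, this shows that the comparator is uncovered in $O(L^3\bar HN/\lambda)$ rounds.

**Hints that correct errors.** Now visit all pairs in order. Whenever a covered pair has $|z^\top(\hat u-\theta_*)|>\epsilon$, hint it with weight $N$, replacing any weight assigned above. This hint raises $\min G$ by
$$\frac{(z^\top\hat u-v)^2}{1/N+z^\top V^{-1}z}\ge\frac{\epsilon^2/4}{2\lambda/N}=\frac{N\epsilon^2}{8\lambda}.$$
No hint lowers $\min G$. There are at most $N$ hinted pairs, so at all times
$$\min G\le G(\theta_*)\le\alpha+N\cdot N\cdot(2N)^{-2}\le2\alpha .$$
The number of corrections is therefore at most $16\alpha\lambda/(N\epsilon^2)=64L^2\bar H$. With them, every covered estimate is within $\epsilon$ of $z^\top\theta_*$. Over all levels, we have used $O(L^3\bar H)$ hints.

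**Regret of this expert.** Let $E_t$ be the sum of $(r_{t,a}^\top\theta_*)^2/(4\epsilon_j)$ over all levels $j$ and all pairs of round $t$ covered at level $j$. Property 1 gives $\sum_tE_t\le L^3B$, and all scores satisfy (8) with this $E_t$.

Let $j$ be the first level at which $(t,c_t)$ is uncovered, with $j=J$ if there is none. The expert loses at most $8\epsilon_j+2E_t$ in round $t$. This is trivial for $j=0$, and otherwise follows by comparing its score with that of $c_t$ at level $j-1$. Its regret is thus at most
$$8T\epsilon_J+2L^3B+\sum_{j<J}8\epsilon_j\cdot O(L^3\bar HN/\lambda_j)=O(L^4B).$$

**Aggregation.** Take all experts with at most the above number of hints, together with one expert that plays uniformly. Their number $n$ satisfies $\ln n=O(L^4\bar H)$. This class is fixed in advance, and each recommendation depends only on the contexts seen so far.

Run Exp4.P on the rewards rescaled to $[0,1]$. If a uniform expert is present and $\ln(n/\delta')\le KT$, then with probability at least $1-\delta'$ its total reward is within $6\sqrt{KT\ln(n/\delta')}$ of that of the best expert, even against an adaptive adversary [Beygelzimer *et al.*, 2011]. If $\ln(n/\delta')>KT$, this bound holds trivially. Take $\delta'=\delta/2$.

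We may imagine that rewards for all arms are drawn in each round. Azuma's inequality and a union bound over the experts then replace rewards by their means, at cost $O(\sqrt{T\ln(2n/\delta)})$ and with failure probability $\delta/2$. Both costs are $O(L^2B)$. The construction above applies to the realized contexts, so for every $c$ with $h(c)\le H$, some expert in the class has regret $O(L^4B)$ against $c$. This proves (4). □

## D Proof of Theorem 4

We use $m$ independent copies of the construction of Auer *et al.* [2002]. Let $n=\lfloor T/m\rfloor\ge T/(2m)$ and $\epsilon=\frac14\sqrt{\nu/T}\le\frac14$. Take orthonormal vectors $e_{i,a}$ for $i\in[m]$ and $a\in[K]$.

Divide the first $mn$ rounds into $m$ blocks of length $n$. In block $i$, arm $a$ has context $\epsilon\sqrt m\,e_{i,a}$, whose squared norm is $m\nu/(16T)\le1$. In any remaining rounds, all contexts are zero. For $\sigma\in[K]^m$, let $\theta_\sigma=m^{-1/2}\sum_ie_{i,\sigma_i}$, and let rewards take the values $\pm1$.

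In block $i$, arm $\sigma_i$ has mean $\epsilon$ and the others have mean zero. The covariance matrix of the optimal arms has $m$ nonzero eigenvalues, each equal to $nm\epsilon^2\le\nu$.

Fix $i$ and all coordinates of $\sigma$ except $\sigma_i$. Let $n_a$ count the plays of arm $a$ in block $i$. Write $\mathbb E_a$ for expectation when $\sigma_i=a$, and $\mathbb E_0$ for expectation when the $i$-th term is deleted from $\theta_\sigma$. The Kullback–Leibler divergence of a $\pm1$ variable of mean zero from one of mean $\epsilon$ is $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_an_a\le\mathbb E_0n_a+n\ep\sqrt{\mathbb E_0n_a/2},$$
where $\ep$ stands for $\epsilon$. Average over $a$, using $\sum_an_a=n$ and $\nu\le Km$:
$$\frac1K\sum_a\mathbb E_an_a\le\frac nK+n\epsilon\sqrt{\frac n{2K}}\le\frac n2+\frac n{\sqrt{32}}\le0.68\,n .$$
For uniformly random $\sigma$, the expected regret is therefore at least $0.32\,mn\epsilon\ge\sqrt{\nu T}/25$. Some fixed $\sigma$ gives at least this much. □
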